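# Exact Worst-Case Uniform Rates for Kernel Averages with Strong Mixing Data and Unbounded Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to constants and capped at one, the worst-case uniform stochastic error over $R^d$ of a kernel average. The data are stationary and strong mixing with polynomial exponent $\beta>0$, the response has $s>2$ moments, and the marginal and bivariate densities obey standard bounds. The kernel is Lipschitz with polynomial tails, and either has product form or meets a condition linking $\beta$ to $d$. At the single value $\beta=s/(s-2)$ a side condition is needed. Under the bivariate condition of Hansen (2008), the tail exponent of the regressors enters both the exact rate and the exact range of bandwidths giving uniform consistency.

## 1 Introduction

How large can the uniform error of a kernel average be when the observations are strong mixing, the response is unbounded and the regressors range over all of $R^d$? Existing theorems give conditions under which the error has the same order as for a random sample. We find its worst-case order whether or not that is so.

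For independent data, exact rates and conditions linking moments to the bandwidth are given by Giné and Guillou (2002) and Einmahl and Mason (2005). Sufficient conditions under strong mixing are due to Liebscher (1996), Masry (1996), Bosq (1998) and Fan and Yao (2003). Our starting point is Theorem 2 of Hansen (2004), revised and published as Hansen (2008), which covers unbounded regressors and kernels with unbounded support. Kristensen (2009) extends it to heterogeneous data, and Matsuoka and Torrent (2026) to fixed designs. These mixing results are upper bounds only.

Other related work has different aims. Johannes and Subba Rao (2007) bound mean squared errors under slow mixing, Lovas and Tukora (2026) study median-of-means estimators, and Dedecker, Kroll, Merlevède and Wendler (2026) give maximal inequalities under geometric mixing. Escanciano (2020) states a uniform rate without a logarithm for absolutely regular data. That rate is below the known order for independent data, so we do not use it as a benchmark.

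We prove matching upper and lower bounds under the kernel, moment, density and bandwidth conditions of Section 2. The rate is a sum of four terms. Its main novelty is the role of the exponent $\mu$ in the tail condition $E(|Y|\mid X=x)f_X(x)\le\Psi|x|^{-\mu}$. In earlier proofs this condition serves to trim the sample space. We show that it can govern the true size of the error. For example, under the bivariate condition of Hansen (2008), a bandwidth $h=cn^{-\gamma}$ gives worst-case uniform consistency exactly when

$$\gamma d<\min\left\{1-\frac1s,\ \frac{\beta}{1+\beta}\left(1-\frac{1}{\max(s,\mu/d)}\right)\right\}.$$

Thin regressor tails thus substitute for moments of the response in the second restriction, but not in the first.

The upper bound rests on a maximal inequality whose dependence term does not grow with the number of locations. Its input is the Hilbert space covariance inequality of Dehling and Philipp (1982). We also use the exponential supermartingale of Freedman (1975), a moment argument in the style of Burkholder (1973), and the largest-gap expansion of Doukhan and Louhichi (1999). The idea of matching block lengths to truncation levels comes from Doukhan, Massart and Rio (1995) and Rio (2017). The lower bounds use Markov chains with long holding times, in the tradition of Doukhan, Massart and Rio (1994).

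Section 2 states the bounds and their consequences. Sections 3 and 4 treat density and regression estimators. The Appendix contains all proofs.

## 2 Main Results

For observations $\{X_i,Y_i\}\in R^d\times R$ and a bandwidth $h=h_n$, put

$$\hat G_h(x)=\frac1n\sum_{i=1}^nY_i\,G\left(\frac{x-X_i}{h}\right),\qquad \Delta_n=h^{-d}\sup_{x\in R^d}\left|\hat G_h(x)-E\hat G_h(x)\right|.\tag{1}$$

**Assumption 1** *$G(x)=\prod_{i=1}^IG_i(x^{(i)})$, where $x=(x^{(1)},\dots,x^{(I)})$ and $x^{(i)}\in R^{d_i}$. For some $0<\Lambda,\eta<\infty$ and every $i$,*

$$|G_i(u)|\le\Lambda(1+|u|)^{-\eta},\qquad |G_i(u)-G_i(u')|\le\Lambda|u-u'|,\tag{2}$$

$$\frac1{2(1+\beta)}+\frac1\eta<\frac1{d_i}.\tag{3}$$

Here $\beta$ is the mixing exponent defined below. For a product of univariate factors with $\eta>2$, (3) holds for all $\beta$ and $d$. A general Lipschitz function corresponds to $I=1$. In that case (3) follows from the hypotheses of Hansen (2004, Theorem 2), which give $\eta>1/\gamma$ and $\beta>d/(1-\gamma d)$.

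Fix $\beta>0$, $2<s\le\infty$, $0\le t\le1$, $0\le\mu\le\infty$, $\Psi\ge1$ and an integer $j_0\ge1$. Write $f_X$ for the density of $X_0$ and $f_j$ for that of $(X_0,X_j)$.

**Assumption 2** *The sequence is strictly stationary, with strong mixing coefficients $\alpha_j\le\Psi j^{-\beta}$, and*

$$\|Y_0\|_s\le\Psi,\qquad f_X(x)\le\Psi,\qquad E(|Y_0|^s\mid X_0=x)f_X(x)\le\Psi,\tag{4}$$

$$E(|Y_0Y_j|^t\mid X_0=x,X_j=x')\,f_j(x,x')\le\Psi\qquad(j\ge j_0),\tag{5}$$

$$E(|Y_0|\mid X_0=x)f_X(x)\le\Psi|x|^{-\mu}\qquad(|x|>1).\tag{6}$$

The last part of (4) is dropped when $s=\infty$, and the right side of (6) is zero when $\mu=\infty$. For $t=0$, (5) means $f_j\le\Psi$, as in Hansen (2004). For $t=1$ it is the condition of Hansen (2008). Let $\mathcal P$ be the class of processes satisfying Assumption 2.

**Assumption 3** *$h\to0$ and $nh^d/\log n\to\infty$. If $\beta=s/(s-2)$, then in addition $s<\infty$ and $h^{2d/s}\log n\to0$.*

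For $h=cn^{-\gamma}$ with $0<\gamma d<1$, this excludes only $(s,\beta)=(\infty,1)$.

To state the rate, let

$$v=h^d,\qquad \ell=n^{1/(1+\beta)},\qquad p=\ell/n,\qquad \theta=\frac{2(1-t)}{s-2t},\qquad \lambda=v^{-\frac{2(s-t)}{\beta(s-2t)}}.$$

Set $\chi=0$ if $\mu\le d$, and otherwise

$$\frac1\chi=\frac{2(s-t)}{s-1}+\frac d{\mu-d}.$$

Expressions involving $s=\infty$ or $\mu=\infty$ are read as limits. Define

$$\begin{aligned}R_1&=\big(nv\log(e/v)\big)^{1/2},&R_2&=\big(nv^{2-\theta}\min(\lambda,\ell)\big)^{1/2},\\ R_3&=n^{1/s},&R_4&=n\min\big\{p^{1-1/s},(pv)^\chi\big\},\end{aligned}$$

$$\rho_n=\frac{R_1+R_2+R_3+R_4}{nv}.\tag{7}$$

**Theorem 1** *Under Assumptions 1 and 3 there is $C<\infty$ such that, for all large $n$ with $v\ge p$,*

$$\sup_{\mathcal P}E\Delta_n\le C\rho_n.$$

**Theorem 2** *Let Assumptions 1 and 3 hold with $G\not\equiv0$. There are $c>0$ and $\Psi_0<\infty$ such that, for $\Psi\ge\Psi_0$:*

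*(a) $\sup_{\mathcal P}P(\Delta_n\ge c\rho_n)\ge c$ for all large $n$;*

*(b) for every positive sequence $\epsilon_n\to0$, there is a single process in $\mathcal P$ for which $\Delta_n$ is not $O_p(\epsilon_n\rho_n)$.*

If $v<p$, then $R_4\ge nv$ because $\chi\le1/2$, and so $\rho_n\ge1$. Hence, under the conditions of Theorem 2 and with no further restriction on $h$,

$$\sup_{\mathcal P}E\min(1,\Delta_n)\asymp\min(1,\rho_n).\tag{8}$$

Each term has its own source. $R_1$ is the fluctuation of a random sample. $R_2$ comes from repeated clusters at one location, and $R_3$ from a single large response. $R_4$ comes from one episode of length $\ell$ during which large responses fall in the same window.

The first entry of the minimum in $R_4$ is the scale found in the Fuk–Nagaev inequality for scalar sums (Rio, 2017, Chapter 6). The second entry is specific to kernel averages. Condition (5) limits the probability of an episode in any given window, but heavy-tailed regressors supply many windows in which it can occur.

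As an illustration, take $d=t=1$, $s=4$, $\beta=3$ and $h=n^{-3/5}$. For $\mu\ge7/2$,

$$\rho_n\asymp n^{-\frac{3(\mu-5)}{20(2\mu-1)}}.$$

Worst-case consistency fails for $\mu\le5$. Beyond that value the rate improves continuously, reaching $n^{-3/40}$ for bounded regressors.

In the next two results we take the conditions of Theorem 2, with $h=cn^{-\gamma}$ and $0<\gamma d<1$.

**Corollary 1** *Let $t=1$. Then $\sup_{\mathcal P}P(\Delta_n>\epsilon)\to0$ for every $\epsilon>0$ if and only if*

$$\gamma d<\min\left\{1-\frac1s,\ \frac{\beta}{1+\beta}\left(1-\frac{1}{\max(s,\mu/d)}\right)\right\}.\tag{9}$$

By contrast, when $t=0$ and $v\ge p$ the minimum in $R_4$ is always its first entry, so the order in (8) does not depend on $\mu$.

**Corollary 2** *Let $r_n=(\log n/(nh^d))^{1/2}$. Then $\Delta_n=O_p(r_n)$ for every process in $\mathcal P$ if and only if $s(1-\gamma d)>2$ and*

$$\beta\ge\max\left\{\frac{2(s-t)}{s-2},\ \frac{s(1+\gamma d)}{s(1-\gamma d)-2}\right\}.\tag{10}$$

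This is the exact replacement for the mixing condition in Hansen (2004, Theorem 2). It does not involve $\mu$, and involves $d$ only through $\gamma d$.

It also supplies a link between moments and bandwidth that is missing from that statement. Suppose $s<s'<2/(1-\gamma d)$. Take a random sample with $X_i$ uniform on the unit ball and an independent symmetric $Y_i$ with $P(|Y_i|>y)=y^{-s'}$ for $y\ge1$. The largest response has order $n^{1/s'}$, which exceeds $nh^dr_n$ by a power of $n$. By the symmetry of its sign, the other terms fail to offset it with probability at least $1/2$.

## 3 Density Estimation

Let $K(x)=\prod_{j=1}^dk(x_j)$ and

$$\hat f_X(x)=\frac1{nh^d}\sum_{i=1}^nK\left(\frac{x-X_i}h\right).$$

**Assumption 4** *The function $k$ is symmetric, integrates to one, and satisfies (2) with $\eta>3$. The sequence $\{X_i\}$ is strictly stationary with $\alpha_j\le\Psi j^{-\beta}$ and $\beta>1$. The density $f_X$ is bounded and has bounded continuous second derivatives, and $f_j\le\Psi$ for $j\ge j_0$.*

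**Theorem 3** *Under Assumption 4, if $h\to0$ and $h^d\ge p$, then*

$$\sup_{x\in R^d}|\hat f_X(x)-f_X(x)|=O_p\left(r_n+n^{-1/2}h^{-d/\beta}+n^{-\beta/(1+\beta)}h^{-d}+h^2\right).$$

*For $h=cn^{-1/(d+4)}$ and $\beta\ge\max(2,1+d/2)$, the bound is $O_p(n^{-2/(d+4)}\log^{1/2}n)$.*

No tail condition is used. For the same bandwidth, Hansen (2004, Theorem 3) requires $\beta>(2d^2+9d+6)/4$ even with bounded support, and the conditions of Hansen (2008) require at least $\beta>2d+1$.

## 4 Regression Estimation

Let $m(x)=E(Y_0\mid X_0=x)$, and consider the Nadaraya–Watson estimator

$$\hat m(x)=\frac{\hat g(x)}{\hat f_X(x)},\qquad \hat g(x)=\frac1{nh^d}\sum_{i=1}^nY_iK\left(\frac{x-X_i}h\right).$$

For $0<\delta_n\le1$, put $A_n=\{x:f_X(x)\ge\delta_n\}$ and $\bar m_n=1+\sup_{A_n}|m|$.

**Theorem 4** *Let Assumptions 2, 3 and 4 hold, and let $mf_X$ have bounded continuous second derivatives. If $\delta_n^{-1}(\rho_n+h^2)\to0$, then*

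$$\sup_{x\in A_n}|\hat m(x)-m(x)|=O_p\left(\bar m_n\delta_n^{-1}(\rho_n+h^2)\right).$$

In particular, for $t=1$ and fixed $\delta_n$, the estimator is uniformly consistent on $A_n$ throughout the range (9).

## 5 Appendix

Constants $C$ do not depend on $n$, $h$, the process, or the number $M$ of functions considered below. We take $n$ large enough that $h\le1$. For a sequence $\xi=(\xi_k)$, write $|\xi|_a=(\sum_k|\xi_k|^a)^{1/a}$. If $\xi$ is random, $\|\xi\|_a$ is the $L^a$ norm of $|\xi|_2$.

Put $\nu=\beta(1-2/s)$ and $J=np^{1-1/s}$. The definitions give $\theta\le2/s$, $\chi\le1/2$, $\lambda\ge v^{-2/\beta}$ and

$$v^{2-\theta}=v^{2/s}\lambda^{-\nu},\qquad J^2=n\ell^{1-\nu},\qquad n(pv)^\chi\ge(nv\ell)^{1/2}.\tag{11}$$

We use Lemma 2.2 of Dehling and Philipp (1982). Let $\xi,\zeta$ be random elements of a separable Hilbert space, measurable with respect to two $\sigma$-fields with strong mixing coefficient at most $\alpha$. If $1<a,a'<\infty$ and $1/a+1/a'<1$, or if $a=a'=\infty$, then

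$$|E\langle\xi,\zeta\rangle-\langle E\xi,E\zeta\rangle|\le15\,\alpha^{1-1/a-1/a'}\|\xi\|_a\|\zeta\|_{a'}.\tag{12}$$

For sequences, changing the signs of coordinates shows that the right side also bounds $\sum_k|\mathrm{Cov}(\xi_k,\zeta_k)|$. If $\mathcal F$ is the first $\sigma$-field, taking $\xi$ to be the unit vector along $E(\zeta\mid\mathcal F)-E\zeta$ gives

$$E|E(\zeta\mid\mathcal F)-E\zeta|_2\le15\alpha\|\zeta\|_\infty.\tag{13}$$

**Lemma 1** *Let $U_1,\dots,U_T$ be centered random sequences adapted to a filtration $(\mathcal F_b)$, with $|U_b|_2\le B$. Let the strong mixing coefficient between $\mathcal F_{b-1}$ and $\sigma(U_b)$ be at most $\alpha$. Suppose that $r\ge2$ and that, for all $b$ and $k$,*

$$TE|U_{bk}|^r\le m_k,\quad TEU_{bk}^2\le\sigma_k^2,\quad\sum_km_k\le R^r,\quad\sum_ke^{-R^2/\sigma_k^2}\le e^{-1}.$$

*Then $E\sup_k|\sum_bU_{bk}|\le C_r(R+T\alpha B)$.*

**Proof.** We may take $R=1$ and finitely many coordinates, all with $\sigma_k>0$. The hypotheses also hold for $-U_b$, so it suffices to bound the positive part.

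Put $w_k=m_k+e^{-1/\sigma_k^2}$ and $\tau_k=\log(2e/w_k)$. Since $\sum_kw_k\le2$ and $\sigma_k\le1$,

$$\tau_k\ge1,\qquad\tau_k\sigma_k^2\le3,\qquad\sum_ke^{-\tau_k}\le1.$$

Split $U_{bk}=U'_{bk}+W_{bk}$, where $U'_{bk}=\min(U_{bk},1/\tau_k)$ and $W_{bk}\ge0$.

For the first part, define

$$\varphi_{bk}=\frac{e^{\tau_kU'_{bk}}-1}{\tau_k},\qquad\Gamma_k=\sum_bE(\varphi_{bk}\mid\mathcal F_{b-1}).$$

Then $|\varphi_{bk}|\le2|U_{bk}|$. Also $E\varphi_{bk}\le\tau_kEU_{bk}^2$, because $EU'_{bk}\le0$ and $e^x\le1+x+x^2$ for $x\le1$. By (13),

$$E\sup_k\Gamma_k^+\le3+30T\alpha B.$$

Successive conditioning and $1+x\le e^x$ give $E\exp\{\tau_k(\sum_bU'_{bk}-\Gamma_k)\}\le1$. So for $x\ge0$,

$$P\Big(\sup_k\Big(\sum_bU'_{bk}-\Gamma_k\Big)>1+x\Big)\le\sum_ke^{-\tau_k(1+x)}\le e^{-x}.$$

Hence $E\sup_k(\sum_bU'_{bk})^+\le5+30T\alpha B$.

For the second part, let

$$Z_{bk}=\sum_{b'\le b}W_{b'k},\qquad\Phi_b=(1+|Z_b|_r^r)^{1/r},\qquad\omega_{bk}=(Z_{bk}/\Phi_b)^{r-1}.$$

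Since $2r-2\ge r$, we have $|\omega_b|_2\le1$. Concavity of $x^{1/r}$ and the inequality $(z+w)^r\le z^r+C_r(z^{r-1}w+w^r)$ yield

$$\Phi_b-\Phi_{b-1}\le C_r\left(\langle\omega_{b-1},W_b\rangle+|W_b|_r^r\right).$$

By (12), $E\langle\omega_{b-1},W_b\rangle\le|EW_b|_2+15\alpha B$. Since $W_{bk}\le\tau_k^{r-1}|U_{bk}|^r$,

$$T^2|EW_b|_2^2\le\sum_k\tau_k^{2r-2}w_k^2\le C_r\sum_kw_k\le2C_r.$$

Finally $\sum_bE|W_b|_r^r\le1$. Summing over $b$ gives $E\sup_kZ_{Tk}\le E\Phi_T\le C_r(1+T\alpha B)$. ■

**Lemma 2** *Suppose $\alpha_j\le\Psi j^{-\beta}$. Divide at most $n$ consecutive observations into blocks of length $q\le n$, the last possibly shorter. Let the centered sequences $U_b^1,\dots,U_b^M$ and a variable $N_b\ge\max_u|U_b^u|_2$ be functions of block $b$. Let $r\ge2$ and $B\le Rq^{1+\beta}/n$, and assume:*

*(i) $\sum_bEN_b1(N_b>B)\le R$;*

*(ii) for each $u$ there are $m_k$ with $(n/q)E|U^u_{bk}|^r1(N_b\le B)\le m_k$ for all $b$, and $\sum_km_k\le R^r$;*

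*(iii) for each $u$ there are $\sigma_k$ with $(n/q)E(U^u_{bk})^2\le\sigma_k^2$ for all $b$, and $\sum_ke^{-R^2/\sigma_k^2}\le e^{-1}$.*

*Then*

$$E\max_u\sup_k\Big|\sum_bU^u_{bk}\Big|\le CM^{\frac1r+\frac1{2(1+\beta)}}R.$$

**Proof.** Replace $U_b^u$ by the centered version of $U_b^u1(N_b\le B)$. By (i) this costs at most $2R$. Now $|U_b^u|_2\le2B$, (iii) still holds, and the moment bound in (ii) holds without the indicator if $m_k$ is replaced by $2^rm_k$.

Let $L=\lceil M^{1/(2+2\beta)}\rceil$. By (ii), $E\max_u\sup_k|U_{bk}^u|\le2M^{1/r}R$. This settles the case of at most $L$ blocks.

Otherwise, add the blocks in consecutive groups of $L$. There are $T\le4n/(Lq)$ groups. Apply Lemma 1 separately to the odd and even groups, with coordinates $(u,k)$. The mixing coefficient is at most $\Psi(Lq)^{-\beta}$, and each group sum has norm at most $2\sqrt MLB$. The dependence term is therefore at most

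$$C\sqrt M\,L^{-\beta}R\le CLR.$$

By Minkowski's inequality, the moment bounds for the groups sum to at most $CML^{r-1}R^r$, and the variance bounds are $4L\sigma_k^2$. Put $R'=C_0LM^{1/r}R$. For $C_0$ large, the inequality $\sum_kx_k^a\le(\sum_kx_k)^a$, $a\ge1$, gives

$$\sum_{u,k}\exp\left(-\frac{R'^2}{4L\sigma_k^2}\right)\le M\exp(-C_0^2M^{2/r}/4)\le e^{-1}.$$

So Lemma 1 applies with $R'$. ■

For $k\in Z^d$, let $\mathcal C_k=h(k+[0,1)^d)$. For a function $g$ on $[0,1)^d$, define

$$\xi_{ik}=Y_i\,g(X_i/h-k)\,1(X_i\in\mathcal C_k),\qquad S_k(g)=\sum_{i=1}^n(\xi_{ik}-E\xi_{ik}).$$

Each sequence $\xi_i$ has at most one nonzero coordinate.

**Lemma 3** *Let Assumptions 2 and 3 hold, with $n$ large and $v\ge p$, and let $\kappa>1/(2+2\beta)$. For any measurable $g_1,\dots,g_M$ bounded in absolute value by one,*

$$\mathcal E:=E\max_u\sup_k|S_k(g_u)|\le CM^\kappa nv\rho_n.$$

**Proof.** Divide $Y_i$ by $\Psi$, so that $\|Y_0\|_s\le1$. By splitting the sample into $j_0$ residue classes, we may assume $j_0=1$, provided we allow sums of at most $n$ terms. Setting $Y_i$ to zero when $(X_i,Y_i)$ lies in a given set $\mathcal S$ preserves Assumption 2, and changes $\mathcal E$ by at most

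$$2nE|Y_0|1((X_0,Y_0)\in\mathcal S).\tag{14}$$

Put $q=\lceil\ell\rceil$ and $\epsilon=1/(2+2\beta)$. Note that $q^{1+\beta}\ge n$. Fix an even integer $r\ge2+2\beta/\epsilon$ with $1/r+\epsilon\le\kappa$. We prove

$$\mathcal E\le CM^\kappa(R_1+R_2+J)\tag{15}$$

and, when $\mu>d$,

$$\mathcal E\le CM^\kappa Q,\qquad Q=n(pv)^\chi+n^{1/s}.\tag{16}$$

The lemma follows by using (15) when $R_4=J$, and (16) otherwise.

*Proof of (15).* Let $A=p^{-1/s}$, so that $J=\ell A$. By (14), deleting responses with $|Y_i|>A$ costs at most $2nA^{1-s}=2J$, and costs nothing if $s=\infty$. So assume $|Y_i|\le A$.

Fix $g=g_u$. Put $\bar\xi_i=\xi_i-E\xi_i$, and let $U_b$ be the sum of $\bar\xi_i$ over block $b$. Then $|\bar\xi_i|_2\le|Y_i|+1$ and $|U_b|_2\le4J$. We apply Lemma 2 with $N_b=B=4J$ and $R=C_0(R_1+R_2+J)$, where $C_0$ is large. Condition (i) is immediate.

For (ii), define

$$a_m(k)=\sum_{1\le i_1\le\dots\le i_m\le q}|E\bar\xi_{i_1k}\cdots\bar\xi_{i_mk}|.$$

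Then $a_1=0$ and $EU_{bk}^r\le r!\,a_r(k)$. Split each product at the first of its largest gaps between successive indices. This gives

$$a_m(k)\le c_m(k)+\sum_{i=1}^{m-1}a_i(k)a_{m-i}(k),$$

where $c_m(k)$ is the sum of the absolute covariances between the two parts. By induction,

$$a_r(k)\le C\max_{2\le m\le r}c_m(k)^{r/m}.$$

At most $Cq(j+1)^{m-2}$ tuples have largest gap $j$. For one such tuple, sum the absolute covariance over $k$. If $m<s$, the result is at most $C(j+1)^{-\beta(1-m/s)}$, by (12) and Hölder's inequality (the latter alone when $j=0$). If $m\ge s$, it is at most $2E(|Y_0|+1)^m\le CA^{m-s}$. Since $\ell^{m-\beta(1-m/s)}=pJ^m$, and also $\ell^mA^{m-s}=pJ^m$ for finite $s$, both cases give

$$\sum_kc_m(k)\le C\big(\ell\log(e\ell)+pJ^m\big).$$

As $r/2>\beta$ and $J\ge\ell$, we conclude that

$$\frac nq\sum_ka_r(k)\le\frac Cp\left((\ell\log(e\ell))^{r/2}+pJ^r\right)\le CJ^r.$$

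This verifies (ii).

For (iii), put $\gamma_{jk}=\mathrm{Cov}(\xi_{0k},\xi_{jk})$ and take

$$\sigma_k^2=e_k+e_k',\qquad e_k=nE\xi_{0k}^2,\qquad e_k'=2n\sum_{j=1}^{q-1}|\gamma_{jk}|.$$

By (4), $e_k\le Cnv$ and $\sum_ke_k\le n$. The function $x^{-1}e^{-R^2/(2x)}$ increases on $(0,R^2/2]$. Thus, for $C_0$ large,

$$\sum_ke^{-R^2/(2e_k)}\le v^{-1}e^{-R^2/(2Cnv)}\le\frac1{2e}.\tag{17}$$

We need two bounds on the sequence $\gamma_j$. On the event $\{X_0,X_j\in\mathcal C_k\}$, the integral of $|Y_0Y_j|^t$ is at most $Cv^2$ by (5), and that of $|Y_0Y_j|^{s/2}$ is at most $Cv$ by (4). Since $(1-\theta)t+\theta s/2=1$ and $|E\xi_{0k}|\le Cv$, Hölder's inequality gives

$$|\gamma_j|_\infty\le Cv^{2-\theta}.$$

Next, let $r_0=s/(s-2)$, and take weights $w_k\ge0$ with $|w|_{s/2}\le1$. Because only one coordinate of $\xi_0$ is nonzero,

$$E|(\sqrt{w_k}\,\xi_{0k})_k|_2^s=\sum_kw_k^{s/2}E|\xi_{0k}|^s\le Cv.$$

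Apply (12) to the weighted sequences, and use duality and (11), to obtain

$$|\gamma_j|_{r_0}\le Cv^{2/s}j^{-\nu}=Cv^{2-\theta}(\lambda/j)^\nu.$$

For $s=\infty$, both bounds follow directly from $|Y_i|\le1$, (5) and (12).

Let $r_1=\max(r_0,2\beta)$. Interpolation gives $|\gamma_j|_{r_1}\le Cv^{2-\theta}(\lambda/j)^{\beta/r_1}$, where $\beta/r_1\le\min(1/2,\nu)$. The lags $j\le\min(\lambda,\ell)$ therefore contribute to $\sum_j|\gamma_j|_{r_1}$ at most $Cv^{2-\theta}\lambda$ if $\lambda\le\ell$. If $\lambda>\ell$, they contribute at most

$$Cv^{2-\theta}\ell(\lambda/\ell)^\nu\le C\ell^{1-\nu}.$$

For the remaining lags $\lambda<j<q$, use the bound on $|\gamma_j|_{r_0}$. They contribute at most $Cv^{2-\theta}\lambda$ if $\nu>1$, and $C\ell^{1-\nu}$ if $\nu<1$. If $\nu=1$, they contribute at most $Cv^{2/s}\log n\le C$, by Assumption 3.

In every case (11) gives $|e'|_{r_1}\le C(R_2^2+J^2)$. Hence, for $C_0$ large,

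$$\sum_ke^{-R^2/(2e'_k)}\le C\sum_k(e_k'/R^2)^{r_1}\le\frac1{2e}.$$

Together with (17) and $\sigma_k^2\le2\max(e_k,e_k')$, this verifies (iii) and proves (15).

*Proof of (16).* Now put

$$y=(pv)^\chi,\qquad A=y^{-1/(s-1)},\qquad\varrho=y^{-1/(\mu-d)}\ge1.$$

Delete the responses with $|Y_i|>\min(A,Q)$ or $|X_i|>\varrho$. By (14) and (6), the cost is at most

$$Cn(A^{1-s}+Q^{1-s}+\varrho^{d-\mu})\le CQ.$$

If $s$ or $\mu$ is infinite, the corresponding deletions have no effect and their terms are omitted. From (11) and $nv\ge\ell$,

$$nv\le Q^2/\ell,\qquad\max(\ell,n^{1/s})\le Q\le2n.\tag{18}$$

Within each block of length $q$ and each cell, call the first observation with largest $|Y_i|$ the *leader*, and the others *followers*. This classification does not depend on $u$. We bound the two contributions separately.

*Followers.* Let $F_{bk}$ be the sum of $|Y_i|$ over the followers in block $b$ and cell $k$. The square of a follower's response is at most its absolute product with the leader's response. Therefore

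$$F_{bk}^2\le\sum_{i\ne i'\text{ in block }b}|Y_iY_{i'}|\,1(X_i,X_{i'}\in\mathcal C_k).$$

By (5), $(n/q)EF_{bk}^2\le\sigma_k^2$, where $\sigma_k^2=Cn\ell A^{2-2t}v^2$ for cells meeting the ball of radius $\varrho$, and $\sigma_k=0$ for all other cells. There are at most $C\varrho^d/v$ cells of the first kind. The definition of $\chi$ gives

$$\sum_k\sigma_k^2\le Cn^2pv\,A^{2-2t}\varrho^d=Cn^2y^2\le CQ^2.$$

Apply Lemma 2 to the centered follower sums, with $N_b=|F_b|_2+E|F_b|_2$ and $B=R=C_0Q$. Condition (i) follows from $\sum_bEN_b^2\le CQ^2$. Condition (ii) holds with $m_k=B^{r-2}\sigma_k^2$, and (iii) follows from $e^{-1/x}\le x$. The followers thus contribute at most $CM^\kappa Q$.

*Leaders.* Say that a response has level $a=1$ if $|Y_i|\le1$, and level $a\in\{2,4,\dots\}$ if $a/2<|Y_i|\le a$. Only levels $a<2Q$ occur, and only $a=1$ if $s=\infty$. Fix a level, and set

$$D=2Q/a>1,\qquad L=\lceil D^{1-\epsilon}\rceil,\qquad R=C_0QD^{-\epsilon/2}.$$

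We show that the leaders of this level contribute at most $CM^\kappa R$. Since $D$ runs through a geometric sequence, summing over levels will prove (16).

Each block contributes at most $a$ in absolute value to each cell, and $aL\le4QD^{-\epsilon}$. The claim is therefore immediate if there are at most $L$ blocks. Otherwise $Lq\le n$, and we use Lemma 2 with long blocks of length $Lq$.

Let $\pi_k$ be the probability that $X_0\in\mathcal C_k$ and $Y_0$ has level $a$. With $s'=\min(s,1+\beta)$, (18) gives $n\le Q^{s'}$. By (4),

$$a^2\pi_k\le Cv,\qquad n\sum_k\pi_k\le Cna^{-s'}\le CD^{1+\beta}.$$

Let $H_{bk}$ be $a$ times the number of level-$a$ leaders in long block $b$ and cell $k$. Then $H_{bk}\le aL$ and $EH_{bk}\le aLq\pi_k$. For $j\in\{2,r\}$, it follows that

$$\frac n{Lq}EH_{bk}^j\le(aL)^{j-1}an\pi_k,\qquad\sum_k(aL)^{j-1}an\pi_k\le CQ^jD^{\beta-\epsilon(j-1)}.\tag{19}$$

Our choice of $r$ ensures $\beta-\epsilon(r-1)\le-\epsilon r/2$. So (19) with $j=r$ verifies (ii) for the centered leader sums $U_{bk}^u$.

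For (iii), expand the variance over the short blocks in a long block. Equal or adjacent short blocks have absolute covariance at most $qa^2\pi_k$. By (12), all other pairs have absolute covariance at most $Ca^2q^{-\beta}$. Hence

$$\frac n{Lq}E(U_{bk}^u)^2\le C(nv+a^2L)\le CQ^2D^{-2\epsilon}.$$

The last step uses (18), $D\le4\ell^{1+\beta}$ and $a^2L\le8Q^2/D$. Let $\sigma_k^2$ be the smaller of this bound and the bound in (19) with $j=2$. Then

$$\sum_k\sigma_k^r\le CQ^rD^{\beta-\epsilon(r-1)}\le C(R/C_0)^r,$$

and (iii) follows from $e^{-1/x}\le Cx^{r/2}$.

Finally, take $N_b=|H_b|_2+E|H_b|_2$ and $B=RL^{1+\beta}\le R(Lq)^{1+\beta}/n$. The first inequality in (19) gives

$$\sum_bEN_b1(N_b>B)\le\frac{Ca^2LD^{1+\beta}}{RL^{1+\beta}}\le\frac{CQ^2D^{\beta\epsilon-1}}R\le R$$

for $C_0$ large, because $\beta\epsilon-1\le-\epsilon$. This is (i), and the lemma is proved. ■

**Proof of Theorem 1.** Write $x/h=k+u$ with $k\in Z^d$ and $u\in[0,1)^d$. Sorting the observations by cell gives

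$$n\big(\hat G_h(x)-E\hat G_h(x)\big)=\sum_{z\in Z^d}S_{k-z}\big(G(z+u-\cdot)\big).$$

Consider one factor $G_i$, with $z\in Z^{d_i}$ and $u\in[0,1)^{d_i}$. Let $u_j$ be $u$ rounded down to the grid $2^{-j}Z^{d_i}$, and let $j_z=\lceil\eta\log_2(1+|z|)\rceil$. Uniformly on $[0,1)^{d_i}$,

$$G_i(z+u-\cdot)=G_i(z+u_{j_z}-\cdot)+\sum_{j>j_z}\big[G_i(z+u_j-\cdot)-G_i(z+u_{j-1}-\cdot)\big].$$

By (2), the term with index $j\ge j_z$ is bounded by $C2^{-j}$. As $u$ varies, it ranges over at most $2^{jd_i}$ functions.

By (3), we can choose $\kappa$ with $1/(2+2\beta)<\kappa<1/d_i-1/\eta$ for all $i$. Multiply the expansions of the factors and apply Lemma 3 to each resulting finite family. This yields

$$E\Delta_n\le C\rho_n\prod_{i=1}^I\sum_{z\in Z^{d_i}}\sum_{j\ge j_z}2^{-j(1-\kappa d_i)}\le C\rho_n\prod_{i=1}^I\sum_{z\in Z^{d_i}}(1+|z|)^{-\eta(1-\kappa d_i)}.$$

The sums converge because $\eta(1-\kappa d_i)>d_i$. ■

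**Proof of Theorem 2.** We build one family of processes and tune it to each of the four terms. A parameter $\delta\in(0,1]$ is carried along for use in part (b).

*Construction.* Choose $u_0$, $g_0>0$ and $0<c_1\le1/(4\sqrt d)$ such that $|G|\ge g_0$ on $u_0-[0,c_1)^d$. The parameters are an integer $m\ge1$, probabilities $\omega,\phi\in(0,1]$, an amplitude $A\ge1$ and a volume $V\ge v$. Put $w=\omega\phi$ and $N=\lceil V/v\rceil$. Place $N$ disjoint cubes $z_k+h[0,c_1)^d$ in the ball $\{|x|\le V^{1/d}\}$, and set $x_k=z_k+hu_0$.

A stationary hidden state is redrawn at each date with probability $1/m$, and is otherwise unchanged. A new state is inactive with probability $1-\omega$. Otherwise it is active, and consists of a uniformly chosen cube $k$ and an independent fair sign $\varepsilon$. We call the interval between two redraws a *stretch*.

At each date an independent coin succeeds with probability $\phi$. If it succeeds and the state is active, the observation is a *signal*: $X_i$ is uniform on cube $k$, and

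$$Y_i=\frac{\varepsilon Ag_0}{G((x_k-X_i)/h)}.$$

Otherwise $Y_i=0$ and $X_i$ is uniform on the unit ball. Given the states, these draws are independent. A signal has $|Y_i|\le A$, and adds exactly $\varepsilon Ag_0$ to $n\hat G_h(x_k)$.

We impose the following conditions, taking $A=A^s=1$ when $s=\infty$:

$$A^sw\le\min(1,V);\tag{20}$$

$$V\le1,\quad\text{or}\quad Aw\le V^{1-\mu/d};\tag{21}$$

$$m=1,\quad\text{or}\quad A^{2t}w^2\le\omega Vv\ \text{ and }\ \omega m^\beta\le2^\beta\delta.\tag{22}$$

Signals contribute at most $Cw/V$ to $f_X$. Thus (20) gives (4), and (21) gives (6).

Two signals in one stretch contribute at most $Cw^2/(\omega Vv)$ to $f_j$, and this term is absent when $m=1$. Two signals in different stretches contribute at most $C(w/V)^2$. The rest of $f_j$ is bounded and has $Y_0Y_j=0$. So (20) and (22) give (5) for all $j\ge1$.

The absolute regularity coefficient of the observations at lag $j$ is at most that of the hidden chain. By (22), this is at most

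$$2\omega(1-1/m)^j\le C\delta j^{-\beta}.\tag{23}$$

It also bounds $\alpha_j$. None of these constants depends on $\delta$ or $n$.

Now retain each observation independently with probability $\delta$. Replace the others by observations from an independent stationary process with integrable response. We claim that for large $n$ the parameters can be chosen, without reference to the replacement process, so that

$$P(\Delta_n\ge c_\delta\rho_n)\ge c_0,\tag{24}$$

where $c_\delta>0$, and $c_0>0$ does not depend on $\delta$. It suffices to attain each of $R_1,\dots,R_4$ separately as a lower bound for $nv\Delta_n$.

Conditionally on everything except the signs of the stretches, $n(\hat G_h(x_k)-E\hat G_h(x_k))$ has the form $b+\sum_je_j\varepsilon_j$. The Paley–Zygmund inequality and symmetry give, for any $b$,

$$P\Big(\Big|b+\sum_je_j\varepsilon_j\Big|\ge\tfrac12|e|_2\Big)\ge\tfrac3{32}.\tag{25}$$

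*The term $R_1$.* Take $m=\omega=\phi=A=V=1$. Let $n_k$ be the number of retained signals in cube $k$, and $Z_k$ the sum of their signs. Since $nv/\log n\to\infty$, the binomial Chernoff bound shows that, with probability tending to one, $n_k\ge\delta n/(2N)\ge\log N$ for all $k$.

Given such counts, the $Z_k$ are independent. The standard lower bound on binomial tails gives $P(|Z_k|\ge c\sqrt{n_k\log N})\ge1/N$ for an absolute $c>0$. Thus $\max_k|Z_k|\ge c_\delta R_1$ with probability at least $1/2$.

Let $k^*$ be the first maximizer. Reversing all signs in cube $k^*$ preserves the distribution and $k^*$. It reverses the term $g_0Z_{k^*}$ at $x_{k^*}$, and leaves the other terms there unchanged. Hence $nv\Delta_n\ge g_0c_\delta R_1$ with probability at least $1/4$.

*The term $R_3$.* Take $m=\phi=V=1$, $\omega=1/(\delta n)$ and $A=(\delta n)^{1/s}$. A retained signal occurs with probability at least $1-e^{-1}$. Apply (25) at the point $x_k$ of the first such signal.

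*Long stretches.* Suppose that $2\le m\le n/2$, $\delta\phi m\ge1$ and $n\omega/m\ge1/2$. Divide the sample into windows of length $2m$. Call a window *good* if it has the following properties:

- It contains exactly one redraw, which lies in its first half and produces an active state.
- At least $\delta\phi m/2$ dates in its second half have a successful coin and are retained.

These events are independent across windows. A binomial variable $Z$ satisfies $P(Z\ge EZ/2)\ge EZ/(4+4EZ)$, so each window is good with probability at least $\omega/128$. Applying the same inequality to the number of good windows, we find that

$$\text{there are at least }\max\{1,\ n\omega/(1024m)\}\text{ good windows}\tag{26}$$

with probability bounded below by an absolute constant. Distinct good windows give distinct stretches. Each such stretch has coefficient $e_j\ge g_0A\delta\phi m/2$ at its own point $x_k$.

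*The term $R_4$.* Put $y=R_4/n$, and take

$$m=\lceil\delta^{1/\beta}\ell\rceil,\qquad\omega=p,\qquad\phi=y^{s/(s-1)}/p\le1,\qquad A=y^{-1/(s-1)}.$$

Then $A^sw\le1$ and $Aw=y$. If $\mu>d$, take $V=y^{-d/(\mu-d)}\ge1$. This gives (20) and (21). It also gives (22) for large $n$, because

$$\frac{A^{2t}w^2}{\omega Vv}=\frac{y^{1/\chi}}{pv}\le1.$$

If $\mu\le d$, any sufficiently large $V$ satisfies (20)-(22).

If $\delta\phi m\ge1$, apply (25) at the point $x_k$ of the first good window. The resulting deviation is at least $c_\delta A\phi\ell=c_\delta R_4$. If $\delta\phi m<1$, the identity $\phi\ell=(R_4/R_3)^{s/(s-1)}$ shows that $R_4\le C_\delta R_3$, and the construction for $R_3$ suffices.

*The term $R_2$.* If $\lambda>\ell$, then (11) gives $R_2\le J$ and $R_2\le(nv\ell)^{1/2}\le n(pv)^\chi$, so $R_2\le R_4$. If $\lambda\le\ell$, take

$$m=\lceil\delta^{1/\beta}\lambda\rceil,\qquad\omega=\lambda^{-\beta},\qquad\phi=1,\qquad V=v,\qquad A=(v/\omega)^{1/s}.$$

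Here $\lambda\to\infty$, $\omega\le v^2$ and $A^{2t}\omega=v^2$. So (20)-(22) and the conditions for (26) hold for large $n$. There is only one cube. By (25), (26) and (11), the deviation at $x_1$ is at least

$$c_\delta(nA^2\omega\lambda)^{1/2}=c_\delta(nv^{2-\theta}\lambda)^{1/2}=c_\delta R_2$$

with probability bounded below by an absolute constant.

This proves (24). Part (a) is the case $\delta=1$.

*Part (b).* For $j\ge1$, let $\delta_j=2^{-j}$. Choose increasing $n_j$ so large that (24) applies and $\epsilon_{n_j}\le c_{\delta_j}/j$. Take independent processes, the $j$th tuned to $(\delta_j,n_j,h_{n_j})$. At each date, independently select process $j$ with probability $\delta_j$ and record its observation.

Conditions (4) and (6) pass to this stationary mixture. So does (5), since two different components contribute a product of bounded marginal functions. Absolute regularity coefficients are subadditive over independent processes, so (23) gives $\alpha_i\le C\sum_j\delta_j\,i^{-\beta}=Ci^{-\beta}$. The mixture therefore belongs to $\mathcal P$ when $\Psi_0$ is large enough. By (24),

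$$P(\Delta_{n_j}\ge j\,\epsilon_{n_j}\rho_{n_j})\ge c_0$$

for every $j$, which proves (b). ■

**Proof of Corollary 1.** By (8), we must determine when $\rho_n\to0$. Always $R_1=o(nv)$, and $R_3=o(nv)$ exactly when $\gamma d<1-1/s$. Next, $R_4=o(nv)$ exactly when $p^{1-1/s}=o(v)$ or $p^{\chi/(1-\chi)}=o(v)$. For $t=1$ we have $\chi/(1-\chi)=\max(0,1-d/\mu)$, which gives the second restriction in (9). That restriction implies $p=o(v)$, and then $R_2^2\le nv\ell=o(n^2v^2)$. ■

**Proof of Corollary 2.** Each of $R_2,R_3,R_4$ has the order of a power of $n$. If all three are $O(\sqrt{nv})$, then $\rho_n=O(r_n)\to0$, so $v\ge p$ eventually and Theorem 1 applies. Otherwise $r_n/\rho_n\to0$, and Theorem 2(b) gives a counterexample.

By (11), $R_4=O(\sqrt{nv})$ exactly when $J=O(\sqrt{nv})$, that is, when

$$\beta\big(1-\gamma d-2/s\big)\ge1+\gamma d.$$

Assume this inequality. Then $R_3\le J=O(\sqrt{nv})$ and $\nu>1$.

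If $\beta\ge2(s-t)/(s-2)$, then $v^{1-\theta}\lambda\le1$ and $R_2\le\sqrt{nv}$. Otherwise $v^{1-\theta}\lambda\to\infty$. In that case $nv^{2-\theta}\lambda$ equals $R_2^2$ when $\lambda\le\ell$, and is at most $J^2$ when $\lambda>\ell$, by (11) and $\nu>1$. The second alternative is impossible for large $n$, so $R_2/\sqrt{nv}\to\infty$. ■

**Proof of Theorem 3.** Apply Theorem 1 with $G=K$, $Y_i=1$, $s=\infty$ and $t=\mu=0$, enlarging $\Psi$ if necessary. Then $\theta=0$, $\lambda=v^{-2/\beta}$ and $R_3\le R_4=\ell$, which gives the three stochastic terms. A second-order Taylor expansion bounds the bias uniformly by $Ch^2$, since $K$ is symmetric and $\int|u|^2|K(u)|du<\infty$. The last assertion follows by substituting the bandwidth. ■

**Proof of Theorem 4.** Since $\rho_n\to0$, we have $v\ge p$ for large $n$. Theorem 1 and the same Taylor expansion give $\sup|\hat g-mf_X|=O_p(\rho_n+h^2)$.

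For the parameters used in the proof of Theorem 3, each term in (7) is no larger than for the present parameters. This follows from $\theta\ge0$, $\lambda\ge v^{-2/\beta}$ and $R_4\ge np$. Hence also $\sup|\hat f_X-f_X|=O_p(\rho_n+h^2)$.

In particular, $\hat f_X\ge\delta_n/2$ on $A_n$ with probability tending to one. The result follows from

$$\hat m-m=\frac{(\hat g-mf_X)-m(\hat f_X-f_X)}{\hat f_X}.\qquad■$$
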